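# On the Role of Uninformative Moment Restrictions in SCAD-Penalized Empirical Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known convergence rates of the penalized empirical likelihood estimator are at best unaffected by the number of moment restrictions. This paper asks whether additional restrictions can improve the rate even when they contain no information. They can: appending $k_n$ moments of pure noise, or $k_n$ irrelevant instruments, can turn an inconsistent estimator into a $\sqrt{n/p_n}$-consistent one with the oracle property. The explanation is a uniform approximation of the empirical likelihood criterion by a nonnegative elastic net whose ridge parameter is the number of noise moments. We derive the admissible size of the regularization parameter as a function of $k_n$ and prove that its order cannot be improved.

**Keywords:** irrelevant instruments; penalized empirical likelihood; redundant moment restrictions; sparse models

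**JEL Classification:** C14; C26; C52

## 1. Introduction

Many econometric models are defined by moment restrictions and contain a large number of coefficients, some of which are zero. The penalized empirical likelihood (PEL) estimator selects and estimates these coefficients by adding the SCAD penalty of Fan and Li (2001) to the empirical likelihood (EL) criterion of Qin and Lawless (1994).

Its theory has treated the number of restrictions $r_n$ as a cost. Leng and Tang (2012) required $r_n$ to be proportional to the number of parameters $p_n$. Chang et al. (2015) obtained the rate $\sqrt{n/r_n}$, and Chang et al. (2018) introduced a second penalty to discard moments. Ando and Sueishi (2019) removed $r_n$ from the rate and proved $\sqrt{n/p_n}$-consistency, assuming that the criterion is well separated and locally strongly convex.

This paper asks whether a large number of restrictions can in itself be a benefit. To separate number from information, we append restrictions that hold at every parameter value. They are redundant in the sense of Breusch et al. (1999), and existing work suggests that they are at best harmless (Newey and Smith 2004; Andrews et al. 2014).

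We find that they can decide whether the estimator is consistent. EL can fit a false parameter value cheaply by placing extra mass on a few observations, and the penalty then pulls the global minimizer toward zero. Uninformative restrictions make such mass expensive. We show that $k_n$ noise moments act as a ridge penalty with parameter $k_n$ on the extra mass (Theorem 1). This gives a condition for $\sqrt{n/p_n}$-consistency and the oracle property that becomes weaker as $k_n$ grows (Theorem 2). The condition is sharp (Theorem 3), and in one model we locate the transition with its exact constant (Theorem 4). In a linear instrumental variable model with tail index $\nu$, using $k_n$ irrelevant instruments multiplies the admissible penalty by $k_n^{1/\nu}$ (Theorem 5).

The degeneracy of EL at false parameter values is known. Schennach (2007) studied its consequences under misspecification. Ghosh and Chaudhuri (2019) found the size of the criterion for one restriction at a fixed false value, and noted that their method does not extend readily to several restrictions. Our approximation is uniform in the parameter and allows growing dimensions. Liang and Chen (2023) proposed adding estimating functions to obtain global consistency of unpenalized EL, but their added functions help by having nonzero means at false values, which ours do not.

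Two related ideas come from other fields. Random regressors act as a ridge penalty in minimum-norm least squares (Kobak et al. 2020), and the kernel of a random matrix contains no highly concentrated vectors (Kashin 1977). We know of no earlier result in which uninformative restrictions improve the convergence rate of an EL estimator.

Section 2 states the results and compares the assumptions with earlier ones, and Section 3 concludes. Appendix A contains the proofs.

## 2. Augmented PEL Estimator and Asymptotic Results

The observations $y_1,\dots,y_n$ are i.i.d., with a law that may depend on $n$. They satisfy $E[m_i(\theta_0)]=0$, where $m_i(\theta)=m(y_i,\theta)\in\mathbb R^{r_n}$, $\theta\in\Theta_n\subset\mathbb R^{p_n}$, and $r_n\ge p_n$.

Let $\xi_1,\dots,\xi_n\in\mathbb R^{k_n}$ be independent of the data. Their entries are i.i.d. draws from a fixed sub-Gaussian law with mean zero and unit variance. We append the restrictions $E[\xi_i]=0$ and define

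$$\hat Q_n(\theta)=\sup_{\lambda,\gamma}\frac1n\sum_{i=1}^n\log\big(1-\lambda'm_i(\theta)-\gamma'\xi_i\big),\qquad \hat\theta_n\in\arg\min_{\theta\in\Theta_n}\Big\{\hat Q_n(\theta)+\sum_{j=1}^{p_n}p_{\kappa_n}(\theta_j)\Big\},$$

where $\log x=-\infty$ for $x\le0$. The SCAD penalty with constant $a>2$ is

$$p_\kappa(u)=\int_0^{|u|}\min\{\kappa,(a\kappa-t)_+/(a-1)\}\,dt.$$

It equals $\kappa|u|$ for $|u|\le\kappa$ and $(a+1)\kappa^2/2$ for $|u|\ge a\kappa$. Thus $\hat\theta_n$ is the estimator of Ando and Sueishi (2019) applied to $r_n+k_n$ valid restrictions. We allow $k_n=0$, and the results apply to any global minimizer.

Let $D_n=\max_\gamma n^{-1}\sum_i\log(1-\gamma'\xi_i)$, with maximizer $\hat\gamma$, and let $w_i=1/(1-\hat\gamma'\xi_i)$. These quantities depend on the noise alone, and $\max_i|w_i-1|=o_p(1)$ by Lemma A2. If $k_n=0$, then $D_n=0$ and $w_i=1$. Define

$$L_n(\theta)=\hat Q_n(\theta)-D_n\ge0,\qquad \bar m_n(\theta)=\frac1n\sum_{i=1}^nw_im_i(\theta),\qquad \Omega(\theta)=E[m_i(\theta)m_i(\theta)'].$$

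Put $\Omega=\Omega(\theta_0)$, $M_i(\theta)=\partial m_i(\theta)/\partial\theta'$ and $G=E[M_i(\theta_0)]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_s$ the $\ell_s$ norm. In the following conditions, $C$ does not depend on $n$.

**Assumption 1.** *(i) $\Theta_n$ is convex and compact, it lies between the balls of radii $1/C$ and $C$ centered at $\theta_0$, and $\|\theta_0\|\le C$; (ii) $\|E[m_i(\theta)]\|\ge\|\theta-\theta_0\|/C$ on $\Theta_n$, and $\|G\|\le C$.*

**Assumption 2.** *The function $m(y,\cdot)$ is continuously differentiable. There are a fixed $\alpha\ge4$, numbers $b_n\ge1$, and variables $F_i=F_n(y_i)$ with $E[F_i^\alpha]\le C$ such that $\|m_i(\theta)\|$, $\|M_i(\theta)\|$, and the Lipschitz constant of $M_i(\cdot)$ are at most $b_nF_i$ on $\Theta_n$.*

**Assumption 3.** *(i) The eigenvalues of $\Omega(\theta)$ lie in $[1/C,C]$ on $\Theta_n$; (ii) The variables $(e'm_i(\theta))^2$, indexed by $n$, $\theta\in\Theta_n$ and unit vectors $e$, are uniformly integrable.*

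**Assumption 4.** *(i) $b_n^4r_n^2/n\to0$; (ii) $k_n\log n/n\to0$.*

When $b_n=\sqrt{r_n}$, the envelope for $m_i$ and Assumption 4 (i) correspond to Assumption 2 of Ando and Sueishi (2019). The remaining conditions are not nested with theirs. The main difference is that we assume neither separation nor convexity of the EL criterion. Separation is restrictive. If $m_i(\theta)=y_i-\theta$ has support $\mathbb R$, the population multiplier must be zero, so the population criterion vanishes identically.

Our first result approximates $L_n$ by the value of a nonnegative elastic net (Zou and Hastie 2005):

$$R_n(\theta)=\min_{v\in[0,\infty)^n}\left\{\frac12\Big\|\Omega(\theta)^{-1/2}\Big(\bar m_n(\theta)+\sum_{i=1}^nv_im_i(\theta)\Big)\Big\|^2+\|v\|_1+\frac{k_n}2\|v\|^2\right\}.\tag{1}$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\tau_n>0$ satisfy $\tau_n\log n\to0$. For every $\eta>0$, with probability approaching one,*

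$$(1-\eta)\min\{R_n(\theta),\tau_n\}\le\min\{L_n(\theta),\tau_n\}\le(1+\eta)\min\{R_n(\theta),\tau_n\}\quad\text{for all }\theta\in\Theta_n.$$

The first term in (1) is the cost of tilting all the weights slightly. The second is the cost of placing extra mass $v_i$ on observation $i$. That mass displaces each of the $k_n$ noise means by about $\|v\|$, and the third term is the cost of restoring them. Without noise, (1) is a nonnegative lasso.

We now turn to the estimator. Write $\theta_0=(\theta_{10}',0')'$, where $\theta_{10}$ consists of the $q_n\ge1$ nonzero elements, and partition $\hat\theta_n=(\hat\theta_{1n}',\hat\theta_{2n}')'$ in the same way. Let $G_1$ be the first $q_n$ columns of $G$, and put $V_{1n}=(G_1'\Omega^{-1}G_1)^{-1}$. Define $\beta_n=\min_{j\le q_n}|\theta_{j0}|$, $T_n=b_nn^{1/\alpha}$, and

$$\Delta_n(\delta)=\frac{\delta}{T_n}+\left\{k_n\Big(\frac{\delta}{T_n}\Big)^{\alpha}\right\}^{1/(\alpha-1)}+\frac{k_n\delta^2}{n}.$$

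**Assumption 5.** *(i) $\kappa_n/\beta_n\to0$ and $q_n\kappa_n^2\log n\to0$; (ii) $q_n\kappa_n^2/\Delta_n(\sqrt{q_n}\beta_n)\to0$.*

**Assumption 6.** *$\kappa_n\sqrt{n/p_n}\to\infty$.*

**Theorem 2.** *Under Assumptions 1–5, $\|\hat\theta_n-\theta_0\|=O_p(\sqrt{p_n/n})$. If Assumption 6 also holds, then:*

1. *$\hat\theta_{2n}=0$ with probability approaching one.*
2. *$\|\hat\theta_{1n}-\theta_{10}\|=O_p(\sqrt{q_n/n})$.*
3. *$\sqrt nB_nV_{1n}^{-1/2}(\hat\theta_{1n}-\theta_{10})\xrightarrow{d}N(0,\Sigma)$ whenever $B_n$ is $l\times q_n$, $l$ is fixed, and $B_nB_n'\to\Sigma$.*

The matrix $V_{1n}$ is the oracle variance of the original model, so the noise costs nothing to first order. Its benefit appears in Assumption 5 (ii). Without noise, that condition reads $\sqrt{q_n}\kappa_n^2b_nn^{1/\alpha}/\beta_n\to0$. In contrast, whenever

$$\sqrt{\log n}\,\kappa_n/\beta_n\to0,$$

Assumptions 4 (ii) and 5 hold for any $k_n$ with $n\kappa_n^2/\beta_n^2\ll k_n\ll n/\log n$. This requirement involves neither the tails nor the dimensions. The corresponding condition of Ando and Sueishi (2019), imposed in addition to separation, is $\sqrt{q_n}\kappa_n/\beta_n\to0$.

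The next theorem shows that the dependence on $k_n$ is a property of the estimator and not of our proof.

**Theorem 3.** *Fix $\alpha\ge4$. Take sequences $1\le q_n\le p_n\le r_n\le b_n^2$, $k_n$, $\kappa_n$, and $\beta_n\le q_n^{-1/2}$ that satisfy Assumptions 4 and 5 (i). If $q_n\kappa_n^2/\Delta_n(\sqrt{q_n}\beta_n)\to\infty$, then there are models with these values that satisfy Assumptions 1–3 and for which*

$$\|\hat\theta_n-\theta_0\|\ge(1-o_p(1))\|\theta_0\|.$$

Under Assumption 6, this rules out $\sqrt{n/p_n}$-consistency. If $\|\theta_0\|$ is bounded away from zero, it rules out consistency.

The transition also occurs in familiar models. Consider $y_i=\theta_0+\varepsilon_i$ and $m_i(\theta)=y_i-\theta$, where $\|\theta_0\|\le1$ and $\Theta_n$ is the ball of radius 2 around $\theta_0$. The unpenalized estimator is $\bar y_n=n^{-1}\sum_iw_iy_i$, which is $\sqrt{n/p_n}$-consistent in both cases below.

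**Theorem 4.** *(i) Let $p_n=1$, let $\theta_0>0$ and the law of $\varepsilon_i$ be fixed, and let $E[\varepsilon_i^4]<\infty$. Suppose that $P(\varepsilon_i<-x)\sim cx^{-\nu}$ with $c>0$ and $\nu>4$, that $n^{1/\nu}\ll k_n\ll n/(\log n)^{\nu-1}$, and that $\kappa_n\to0$. Put*

$$\ell_n=\frac{\nu-1}{\nu}\left\{\frac{(\nu-1)(\nu-2)}{\nu}\cdot\frac{k_n\theta_0^\nu}{cn}\right\}^{1/(\nu-1)}.$$

*If $\limsup(a+1)\kappa_n^2/(2\ell_n)<1$, then $P(\hat\theta_n=\bar y_n)\to1$. If $\liminf(a+1)\kappa_n^2/(2\ell_n)>1$, then $\hat\theta_n\xrightarrow{p}0$.*

*(ii) Let $\varepsilon_i$ consist of $p_n\to\infty$ independent symmetric signs, and let every element of $\theta_0$ equal $\beta_n$. Suppose that $(p_n+k_n)\log n/n\to0$, that $\kappa_n\ge\sqrt{\log p_n/n}$, and that Assumption 5 (i) holds. If $p_n\kappa_n^2\ll\beta_n+k_n\beta_n^2$, then $P(\hat\theta_n=\bar y_n)\to1$. If $p_n\kappa_n^2\gg\beta_n+k_n\beta_n^2$, then $P(\|\hat\theta_n-\theta_0\|\ge\|\theta_0\|/2)\to1$.*

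Part (ii) shows that the effect needs neither heavy tails nor an unusually large penalty. Take $p_n\asymp n^{0.8}$, $\|\theta_0\|=1$, and the conventional choice $\kappa_n=\sqrt{2\log p_n/n}$. The ordinary PEL estimator is then inconsistent, whereas the estimator with about $n^{0.7}$ noise moments is $\sqrt{n/p_n}$-consistent.

Finally, we consider irrelevant instruments, with $p_n$ fixed and only the number of restrictions growing. Let $(y_i,x_i,z_i)$ have a fixed law, and put $u_i(\theta)=y_i-x_i'\theta$. Suppose that $E[z_iu_i(\theta_0)]=0$ at an interior point $\theta_0\ne0$ of a convex compact set $\Theta$. Now let $\hat\theta_n$ be the PEL estimator with moment function $(z_i',\xi_i')'u_i(\theta)$, where $\xi_i\sim N(0,I_{k_n})$ is independent of the data.

**Theorem 5.** *Suppose that $z_i$ is bounded, $E[z_ix_i']$ has full column rank, and $E[u_i(\theta)^2z_iz_i']$ is nonsingular on $\Theta$. Suppose also that $P(|y_i|+\|x_i\|>t)\le Ct^{-\nu}$ with $\nu>4$. Let $k_n\to\infty$, $k_n^4/n\to0$, and $\kappa_n\to0$.*

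1. *If $\kappa_n^2\ll(k_n/n)^{1/\nu}$, then $\hat\theta_n$ is $\sqrt n$-consistent. If also $\sqrt n\kappa_n\to\infty$, statements 1–3 of Theorem 2 hold with the oracle variance based on $z_i$ alone.*
2. *Let $x_i=z_i=1$, $\theta_0>0$, $0\in\Theta$, and $P(y_i<-t)\sim ct^{-\nu}$ with $c>0$. If $\kappa_n^2\gg(k_n/n)^{1/\nu}$, then $\hat\theta_n\xrightarrow{p}0$.*

For example, take Student $t_5$ errors and $\kappa_n=n^{-0.09}$ in the model of statement 2. With about $\log n$ irrelevant instruments the estimator collapses to zero. With about $n^{0.2}$ of them it is efficient.

## 3. Conclusions

Moment restrictions affect the PEL estimator through their number as well as their information. Noise moments put a ridge penalty on concentrated EL weights. This leaves the first-order distribution unchanged, but raises the criterion at false parameter values and can restore consistency.

These results concern the global minimizer, by which the estimator is defined. They do not exclude a well-behaved local minimizer when the global one fails. Theorem 1 describes only criterion values of smaller order than $1/\log n$. Choosing $k_n$ in a finite sample would require weighing the gain found here against the higher-order variance that the noise adds, which we have not analyzed.

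## Appendix A

The constant $C$ may change from line to line, and w.p.a.1 stands for "with probability approaching one". We drop the subscript $n$ when no confusion arises. Stochastic orders are uniform in $\theta$ and $v$ over the ranges stated. Put $\rho=\sqrt{r/n}$ and $\operatorname{pen}(\theta)=\sum_jp_\kappa(\theta_j)$. Assumptions 2–4 give

$$r\le Cb^2,\qquad b^2\rho\to0,\qquad T\rho\to0,\qquad b\rho^2=o(n^{-1/2}).$$

We use three standard facts.

**(F1)** Let $\{f_t\}$ be indexed by a subset of $\mathbb R^d$ of diameter at most $C$, with $|f_t|\le H$ and $|f_t-f_s|\le H\|t-s\|$. For constants $|c_i|\le2$, symmetrization and Dudley's bound (Vershynin 2018, Theorem 8.1.3) give

$$E\sup_t\Big|\frac1n\sum_ic_i\{f_t(y_i)-Ef_t(y_i)\}\Big|\le C\sqrt{d\,E[H^2]/n}.$$

**(F2)** Let an $s\times d$ matrix have independent centered entries with unit variance and bounded sub-Gaussian norm. With probability at least $1-2e^{-t^2}$, its singular values are within $C(\sqrt d+t)$ of $\sqrt s$ (Vershynin 2018, Theorem 4.6.1).

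**(F3)** For a bounded set $\mathcal V\subset\mathbb R^n$ and independent standard normal variables $Z_i$,

$$E\sup_{v\in\mathcal V}\Big|\,\Big\|\sum_iv_i\xi_i\Big\|-\sqrt k\|v\|\,\Big|\le C\,E\sup_{v\in\mathcal V}\Big|\sum_iv_iZ_i\Big|$$

(Liaw et al. 2017; Vershynin 2018, Theorem 9.1.1).

Taking $\mathcal V$ to be the unit $\ell_1$ ball in (F3) yields

$$\Big|\,\Big\|\sum_iv_i\xi_i\Big\|-\sqrt k\|v\|\,\Big|\le O_p(\sqrt{\log n})\,\|v\|_1\quad\text{for all }v\in\mathbb R^n.\tag{A1}$$

**Lemma A1.** *Let Assumptions 1–4 hold, and let $g_i(\theta)$ stack $\Omega(\theta)^{-1/2}m_i(\theta)$ and $\xi_i$. For any integers $1\le s_n=o(n)$, uniformly on $\Theta_n$,*

$$\Big\|\frac1n\sum_ig_ig_i'-I\Big\|=o_p(1),\qquad\max_{|S|\le s_n}\Big\|\frac1n\sum_{i\in S}g_ig_i'\Big\|=o_p(1).$$

**Proof of Lemma A1.** For the noise block, the first claim follows from (F2). The second follows from (F2) and a union bound over sets of size $s_n$, with $t^2=s_n\log(3n/s_n)+\log n=o(n)$.

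For the data block, apply (F1) to $(|e'm_i(\theta)|-x)_+^2$, indexed by $\theta$ and unit vectors $e$, with $H=Cb^2F_i^2$. For any nonrandom $x\ge0$, the uniform deviation is $O_p(b^2\rho)=o_p(1)$. The choice $x=0$ gives the first claim. The choice $x=(n/s_n)^{1/4}$ and Assumption 3 (ii) give the second, because

$$\frac1n\sum_{i\in S}(e'm_i(\theta))^2\le\frac{2x^2s_n}{n}+\frac2n\sum_i(|e'm_i(\theta)|-x)_+^2=o_p(1).$$

It remains to bound the cross block $n^{-1}\sum_im_i(\theta)\xi_i'$ in the first claim. Condition on data for which the sample second moment matrix is uniformly bounded. Each bilinear form of the cross block in unit vectors is then sub-Gaussian with variance proxy $C/n$. A union bound over a $1/n$-net of $\Theta_n$ and $1/4$-nets of the two spheres gives the bound $O_p(\sqrt{(r+k+p\log n)/n})=o_p(1)$. The discretization error in $\theta$ is $O_p(b/n)$. □

The next lemma uses a leave-one-out argument of the kind in El Karoui et al. (2013). Shen and Xu (2026) prove a quantitative version under the stronger condition $k^3(\log n)^2/n^2\to0$.

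**Lemma A2.** *Under Assumption 4 (ii), $\hat\gamma$ exists and is unique w.p.a.1. Moreover, $\sum_iw_i\xi_i=0$, $\sum_iw_i=n$, and $\max_i|w_i-1|=o_p(1)$.*

**Proof of Lemma A2.** Let $f_i(\gamma)=n^{-1}\sum_{j\ne i}\log(1-\gamma'\xi_j)$ for $0\le i\le n$, so that $f_0$ is the full sum. Put $\sigma=\sqrt{(k+\log n)/n}$. Sub-Gaussian tail bounds give $\max_i\|\nabla f_i(0)\|\le C\sigma$ and $\max_i\|\xi_i\|^2\le Cn\sigma^2$ w.p.a.1.

If $\|\gamma\|\le\sqrt\sigma$, at most $2n\sigma$ indices have $|\gamma'\xi_j|>1$. The noise part of Lemma A1 therefore gives $-\nabla^2f_i\ge I/5$ on this ball, within the domain of $f_i$, for all $i$ w.p.a.1. Hence $f_i(\gamma)\le C\sigma\|\gamma\|-\|\gamma\|^2/10$ there. By concavity, $f_i$ has a unique maximizer $\hat\gamma_i$, and $\|\hat\gamma_i\|\le C\sigma$.

Define $\hat\gamma_i=0$ whenever this last statement fails for $f_i$. For $i\ge1$, $\hat\gamma_i$ is then independent of $\xi_i$, so $\max_i|\hat\gamma_i'\xi_i|=O_p(\sigma\sqrt{\log n})=o_p(1)$. With $d_i=\hat\gamma-\hat\gamma_i$, strong concavity and the optimality of $\hat\gamma$ give

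$$\frac{\|d_i\|^2}{10}\le f_i(\hat\gamma_i)-f_i(\hat\gamma)\le\frac1n\log\frac{1-\hat\gamma'\xi_i}{1-\hat\gamma_i'\xi_i}\le\frac2n\|d_i\|\|\xi_i\|.$$

Thus $\max_i|d_i'\xi_i|\le C\sigma^2\to0$, and $\max_i|w_i-1|=o_p(1)$. The two identities follow from the first-order condition and $w_i(1-\hat\gamma'\xi_i)=1$. □

**Proof of Theorem 1.** Put $h_i=w_ig_i(\theta)$. Factoring $1-\hat\gamma'\xi_i$ out of each logarithm gives

$$L_n(\theta)=\sup_tf(t),\qquad f(t)=\frac1n\sum_i\log(1-t'h_i).$$

By Lemma A2, the mean $\bar h$ stacks $\Omega(\theta)^{-1/2}\bar m_n(\theta)$ and $0$, and the conclusions of Lemma A1 hold for $h_i$. Define

$$\phi(t)=-t'\bar h-\|t\|^2/2,\qquad A=\max\{\phi(t):t'h_i\le1\text{ for all }i\},$$

and let $t^*$ be the maximizer. Every feasible $t$ satisfies $\phi(t)\le A-\|t-t^*\|^2/2$. Taking $t=0$ gives $\|t^*\|^2\le2A$. Fix $\eta\in(0,1/8)$. The following bounds hold for all $\theta$ simultaneously w.p.a.1.

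*Lower bound by $A$.* Choose $s\in[0,1]$ with $sA=\min\{A,\tau\}$, and let $t^\circ=st^*$. Then $\phi(t^\circ)\ge sA$ and $\|t^\circ\|^2\le2sA$. The numbers $x_i=(1-\eta)h_i't^\circ$ are at most $1-\eta$, and at most $4n\tau/\eta^2=o(n)$ of them exceed $\eta$. Use the inequality

$$\log(1-x)\ge-x-\frac{x^2}{2(1-x_+)}\qquad(x<1).$$

By Lemma A1, the quadratic terms with $x_i>\eta$ contribute $o_p(1)\|t^\circ\|^2$. Therefore,

$$L_n(\theta)\ge(1-\eta)\phi(t^\circ)-o_p(1)\|t^\circ\|^2\ge(1-2\eta)\min\{A,\tau\}.$$

*Upper bound by $A$.* Suppose that $A<\tau$, and let $c=1-3\eta$. We have

$$\log(1-x)\le-x-\tfrac12(1-2\eta)x^2\,1\{|x|\le\eta\}.$$

If $\|t\|\le6\sqrt\tau$, only $o(n)$ indices have $|t'h_i|>\eta$. For such $t$ in the domain of $f$, Lemma A1 gives

$$f(t)\le-t'\bar h-c\|t\|^2/2=\phi(ct)/c\le A/c.$$

If $\|t\|=6\sqrt\tau$, then $\|ct-t^*\|^2/2\ge(3-\sqrt2)^2\tau/2>A$, so $f(t)<0$. Since $f$ is concave and $f(0)=0$, it follows that $L_n(\theta)\le A/c$.

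*Comparison of $A$ and $R_n$.* Quadratic programming duality gives $A=\min_{v\ge0}\{\|\bar h+\sum_iv_ih_i\|^2/2+\|v\|_1\}$. Rename $w_iv_i$ as $v_i$. The problem becomes (1), with $\sum_iv_i/w_i$ in place of $\|v\|_1$ and $\|\sum_iv_i\xi_i\|^2$ in place of $k\|v\|^2$.

In either problem, a value below $\tau$ requires $\|v\|_1\le2\tau$. For such $v$, (A1) gives

$$\Big|\,\Big\|\sum_iv_i\xi_i\Big\|^2-k\|v\|^2\Big|\le\eta k\|v\|^2+O_p(\tau\log n)\|v\|_1.$$

The two objectives thus agree on this set within a factor $1\pm2\eta$. Since $\eta$ is arbitrary, the theorem follows. □

Define $\Psi(\delta)=\min\{\delta^2,\Delta_n(\delta)\}$. This function is increasing, and $\Psi(\delta)/\delta^2$ is nonincreasing.

**Lemma A3.** *Under Assumptions 1–4, $\Psi(\|\theta-\theta_0\|)\le O_p(1)\{R_n(\theta)+\rho^2\}$ uniformly on $\Theta_n$.*

**Proof of Lemma A3.** Condition on the noise. A variance calculation and (F1), applied to the bilinear forms of $M_i(\theta)$, give

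$$\|\bar m_n(\theta_0)\|=O_p(\rho),\qquad\sup_\theta\Big\|\frac1n\sum_iw_iM_i(\theta)-E[M_i(\theta)]\Big\|=O_p(b\rho).\tag{A2}$$

Let $d=\|\bar m_n(\theta)\|$. Integrating (A2) along a segment and using Assumption 1, we get $\|\theta-\theta_0\|\le Cd+O_p(\rho)$. By the two monotonicity properties of $\Psi$, it suffices to show that $\Psi(d)\le O_p(1)R$, where $R=R_n(\theta)$.

Let $v$ solve (1), and put $J=\|\sum_iv_im_i(\theta)\|$. Then

$$d\le C\sqrt R+J,\qquad\|v\|_1\le R,\qquad k\|v\|^2\le2R.$$

If $J\le d/2$, then $d^2\le CR$, and we are done. Suppose that $J>d/2$. Hölder's inequality gives $J\le O_p(T)\|v\|_{\alpha/(\alpha-1)}$, and

$$\|v\|_{\alpha/(\alpha-1)}\le\|v\|_1^{1-2/\alpha}\|v\|^{2/\alpha}\le\|v\|_1.$$

Lemma A1 also gives $J\le C\sqrt n\|v\|$. Consequently,

$$d\le O_p(1)\min\big\{TR,\;TR^{1-1/\alpha}k^{-1/\alpha},\;\sqrt{nR/k}\big\},$$

where the last two entries are omitted if $k=0$. These three inequalities bound the three terms of $\Delta_n(d)$ by $O_p(1)R$. □

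**Lemma A4.** *Let Assumptions 1–4 hold, and fix $K>0$. Then $L_n$ is continuously differentiable on $\|\theta-\theta_0\|\le K\rho$ w.p.a.1. There are scalars $c_n\xrightarrow{p}1$ such that, uniformly on this ball,*

$$\nabla L_n(\theta)=c_n^{-1}G'\Omega^{-1}\{\bar m_n(\theta_0)+G(\theta-\theta_0)\}+o_p(n^{-1/2}).$$

**Proof of Lemma A4.** By (A2) and Assumption 2,

$$\bar m_n(\theta)=\bar m_n(\theta_0)+G(\theta-\theta_0)+O_p(b\rho^2)=O_p(\rho).\tag{A3}$$

Let $\Pi$ project $\mathbb R^n$ orthogonally onto the column space of the matrix with rows $w_i\xi_i'$. Define the residuals

$$\tilde m_i(\theta)=\sum_j(I-\Pi)_{ij}w_jm_j(\theta).$$

They satisfy $\sum_i\tilde m_i(\theta)w_i\xi_i'=0$. Their average is $\bar m_n(\theta)$, because $\sum_iw_i\xi_i=0$.

Given the noise, $\tilde m_i(\theta_0)$ is a linear combination of independent centered vectors whose squared coefficients have a bounded sum. Its fourth moment is therefore at most $Cb^4$. Since $I-\Pi$ is a contraction, we also have $\sum_i\|\tilde m_i(\theta)-\tilde m_i(\theta_0)\|^2=O_p(b^2r)$. Hence,

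$$\sum_i\|\tilde m_i(\theta)\|^4=O_p(nb^4).\tag{A4}$$

Let $S(\theta)=n^{-1}\sum_i\tilde m_i(\theta)\tilde m_i(\theta)'$, $W=\operatorname{diag}(w_i)$ and $N=W(I-\Pi)W$. Put $c_n=\operatorname{tr}(N)/n$, which tends to one because $k/n\to0$. We have $S(\theta_0)=n^{-1}\sum_{i,j}N_{ij}m_i(\theta_0)m_j(\theta_0)'$. Its conditional mean is $c_n\Omega$, and its conditional mean squared Frobenius error is at most $Cb^4n^{-2}\sum_{i,j}N_{ij}^2\le Cb^4/n$. Moreover, $\|S(\theta)-S(\theta_0)\|=O_p(b\rho)$. Thus,

$$\|S(\theta)-c_n\Omega\|=O_p(b^2/\sqrt n).\tag{A5}$$

After a shift of the noise multiplier, $L_n(\theta)$ is the maximum of $n^{-1}\sum_i\log(1-x_i)$ over $(\lambda,\zeta)$, where $x_i=\lambda'\tilde m_i(\theta)+\zeta'w_i\xi_i$. The sample second moment matrix of $(\tilde m_i(\theta),w_i\xi_i)$ is block diagonal, with eigenvalues in $[1/C,C]$ w.p.a.1.

Consider the trial point $\lambda=-S(\theta)^{-1}\bar m_n(\theta)$, $\zeta=0$. There, (A3) and (A4) give $\sum_ix_i^4=O_p(b^4r^2/n)=o_p(1)$. In the gradient with respect to $(\lambda,\zeta)$, write

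$$\frac1{1-x_i}=1+x_i+\frac{x_i^2}{1-x_i}.$$

The contributions of the first two terms cancel. The gradient therefore has norm at most $C(n^{-1}\sum_ix_i^4)^{1/2}=o_p(n^{-1/2})$.

Within distance $\eta n^{-1/2}$ of the trial point, for a small fixed $\eta$, we have $\max_i|x_i|\le1/2$, so the objective is uniformly strongly concave. The maximizer is thus within $o_p(n^{-1/2})$ of the trial point. At the maximizer, $\max_i|x_i|=o_p(1)$ and $n^{-1}\sum_ix_i^2=O_p(\rho^2)$. By (A5),

$$\hat\lambda(\theta)=-c_n^{-1}\Omega^{-1}\bar m_n(\theta)+o_p(n^{-1/2}).$$

The implicit function theorem and the envelope theorem, applied in the original multipliers, give

$$\nabla L_n(\theta)=-\Big\{\frac1n\sum_i\frac{w_iM_i(\theta)}{1-x_i}\Big\}'\hat\lambda(\theta).$$

The matrix in braces is $G+O_p(b\rho)$ by (A2), Assumption 2, and the Cauchy–Schwarz inequality. The claim follows from (A3) and $b\rho^2=o(n^{-1/2})$. □

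**Proof of Theorem 2.** As in Huang and Xie (2007) and Ando and Sueishi (2019), we obtain a preliminary rate and then improve it. Write $\hat\delta=\|\hat\theta-\theta_0\|$.

*Step 1: $\hat\delta=O_p(\rho)$.* For large $n$, a coordinate can lower its penalty only if its true value is nonzero and it moves by at least $\beta/2$. With $\delta=\|\theta-\theta_0\|$, Assumption 5 gives

$$\operatorname{pen}(\theta_0)-\operatorname{pen}(\theta)\le Cq\kappa^2\min\Big\{1,\frac{\delta^2}{q\beta^2}\Big\}\le\frac{Cq\kappa^2}{\Psi(\sqrt q\beta)}\Psi(\delta)=o(1)\Psi(\delta).\tag{A6}$$

Choose $\tau$ with $q\kappa^2+\rho^2\ll\tau\ll1/\log n$. Taking $v=0$ in (1) and using Theorem 1 gives $L_n(\theta_0)=O_p(\rho^2)$. The optimality of $\hat\theta$ then gives $L_n(\hat\theta)=o_p(\tau)$. By Theorem 1 and (A6),

$$R_n(\hat\theta)\le2L_n(\hat\theta)\le O_p(\rho^2)+o(1)\Psi(\hat\delta).$$

Lemma A3 now yields $\Psi(\hat\delta)=O_p(\rho^2)$. Since $\Psi(\delta)\ge\min\{\delta^2,\delta/T\}$ and $T\rho\to0$, we obtain $\hat\delta=O_p(\rho)$.

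*Step 2: local analysis.* From Step 1 and Assumption 5, we use only $\hat\delta=O_p(\rho)$ and $\kappa/\beta\to0$. The eigenvalues of $G'\Omega^{-1}G$ lie in $[1/C,C]$, and $\|G'\Omega^{-1}\bar m_n(\theta_0)\|=O_p(\sqrt{p/n})$. Integrating Lemma A4 and using the first inequality in (A6), we get

$$\hat\delta^2/C-O_p(\sqrt{p/n})\,\hat\delta\le L_n(\hat\theta)-L_n(\theta_0)\le C\kappa^2\hat\delta^2/\beta^2.$$

Hence $\hat\delta=O_p(\sqrt{p/n})$.

Under Assumption 6, both $\hat\delta$ and $\|\nabla L_n(\hat\theta)\|$ are $o_p(\kappa)$. A nonzero $\hat\theta_j$ with $j>q$ would require $|\partial L_n(\hat\theta)/\partial\theta_j|=\kappa$. Thus $\hat\theta_{2n}=0$ w.p.a.1. For $j\le q$, the penalty is flat near $\hat\theta_j$, so the first-order condition gives

$$\hat\theta_{1n}-\theta_{10}=-V_{1n}G_1'\Omega^{-1}\bar m_n(\theta_0)+o_p(n^{-1/2}).$$

This proves statement 2. It also gives

$$\sqrt nB_nV_{1n}^{-1/2}(\hat\theta_{1n}-\theta_{10})=-\frac1{\sqrt n}\sum_iw_iB_nV_{1n}^{1/2}G_1'\Omega^{-1}m_i(\theta_0)+o_p(1).$$

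Replacing $w_i$ by one causes an error with conditional second moment at most $C\max_i(w_i-1)^2=o_p(1)$. The resulting sum has covariance $B_nB_n'$, and Assumption 3 (ii) supplies the Lindeberg condition. □

**Proof of Theorem 3.** Let the nonzero elements of $\theta_0$ all equal $\beta$, and let $\Theta_n$ be the unit ball around $\theta_0$. Put $\delta=\|\theta_0\|$ and $\Delta=\Delta_n(\delta)$. Regard $\mathbb R^p$ as a coordinate subspace of $\mathbb R^r$, and let $e=\theta_0/\delta$. Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega\Delta=o(q\kappa^2)$. Define

$$U=\frac{\delta}{\omega\Delta},\qquad s=\omega(1+k\Delta)=o(n).$$

Take $m_i(\theta)=\varepsilon_i+\theta_0-\theta$. Here $\varepsilon_i$ equals each of $Ue$ and $-Ue$ with probability $s/n$, and is otherwise a vector of independent symmetric signs.

Since $\Delta$ is at least each of its three terms,

$$\frac{sU^\alpha}{n}\le2\omega^{1-\alpha}b^\alpha,\qquad\frac{sU^2}{n}\le\frac{T^2/n+1}{\omega}\to0.$$

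The first bound gives Assumption 2 with $F_i=(1+\|\varepsilon_i\|)/b$. The second gives Assumption 3. Assumption 1 is immediate.

Let $S=\{i:\varepsilon_i=-Ue\}$, so that $|S|\ge s/2$ w.p.a.1. Set $v_i=\omega\Delta/|S|$ on $S$ and $v_i=0$ elsewhere. Then $\|v\|_1=\omega\Delta$, $k\|v\|^2\le2\omega\Delta$, and

$$\bar m_n(0)+\sum_iv_im_i(0)=\bar m_n(\theta_0)+\omega\Delta\,\theta_0.$$

Hence $R_n(0)=O_p(\rho^2+\omega\Delta)$. For large $n$, $\delta/T\le q\kappa^2\le\delta^2$, which implies $q\kappa^2\ge T^{-2}\gg\rho^2$. Theorem 1 with $\tau=q\kappa^2$ therefore gives

$$\operatorname{pen}(\hat\theta)\le L_n(0)=o_p(q\kappa^2).$$

Each coordinate with $|\hat\theta_j|>\kappa$ has penalty at least $\kappa^2$, so there are only $o_p(q)$ such coordinates. The claim follows from $\kappa=o(\beta)$. □

**Proof of Theorem 4.** In both models, $\bar m_n(\theta)=\bar y_n-\theta$, and $L_n$ vanishes only at $\bar y_n$.

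(i) Assumptions 1–4 hold with $b=1$ and $\alpha=4$. The dual of (1) is

$$R_n(\theta)=\max_\lambda\Big\{-\lambda\bar m_n(\theta)-\frac{\Omega(\theta)\lambda^2}2-\frac1{2k}\sum_i(\lambda m_i(\theta)-1)_+^2\Big\}.$$

Consider $|\theta|\le a\kappa$. There, $\bar m_n(\theta)=\theta_0+o_p(1)$, and $m_i(\theta)=\varepsilon_i+d$ with $0\le d\le2\theta_0$. Put $\sigma=\{k/(cn)\}^{1/(\nu-1)}$, so that $\sigma\log n\to0$ and $k\sigma\to\infty$. It suffices to consider $\lambda=-\sigma s$ with $s\ge0$. For fixed $s>0$ and $d$, and for $j=2,4$,

$$E\big(-\sigma s(\varepsilon_i+d)-1\big)_+^j\sim c(\sigma s)^\nu\int_1^\infty j(x-1)^{j-1}x^{-\nu}\,dx.$$

The case $j=2$ gives the limiting mean in

$$\frac1{2k\sigma}\sum_i\big(-\sigma s(\varepsilon_i+d)-1\big)_+^2\xrightarrow{p}\frac{s^\nu}{(\nu-1)(\nu-2)},$$

and the case $j=4$ bounds the variance by $O(1/(k\sigma))$. The convergence is uniform in $d$ by monotonicity. The dual objective is concave in $s$, so its maximum also converges:

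$$\frac{R_n(\theta)}\sigma\xrightarrow{p}\max_{s\ge0}\Big\{s\theta_0-\frac{s^\nu}{(\nu-1)(\nu-2)}\Big\}=\frac{\ell_n}\sigma.$$

Theorem 1 with $\tau=2\ell_n$ gives $L_n(\theta)=(1+o_p(1))\ell_n$ uniformly on $|\theta|\le a\kappa$. The minimum of $L_n+\operatorname{pen}$ on this interval is therefore $(1+o_p(1))\ell_n$. Outside the interval, the minimum is $(a+1)\kappa^2/2$, attained only at $\bar y_n$. Comparing the two values proves (i).

(ii) Here $g_i(\theta)$ is the image of $(1,\varepsilon_i,\xi_i)$ under a nonrandom matrix with orthonormal rows. The argument for the noise block in Lemma A1 applies to $(\varepsilon_i,\xi_i)$, whose sample mean has norm $o_p(1)$. The conclusions of Lemma A1 thus hold without Assumption 4 (i), and so does Theorem 1. We apply it with $p\kappa^2\ll\tau\ll1/\log n$.

Suppose first that $p\kappa^2\ll\beta+k\beta^2$. Hoeffding's inequality gives $\|\bar y_n-\theta_0\|_\infty=o_p(\beta)$. Put $d=\|\hat\theta-\bar y_n\|$ and $z=\min\{1,d/(\sqrt p\beta)\}$. Comparing $\hat\theta$ with $\bar y_n$ as in (A6) gives

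$$R:=R_n(\hat\theta)\le Cp\kappa^2z^2\quad\text{w.p.a.1}.$$

Let $v$ solve (1) at $\hat\theta$. Applying (A1) to the $\varepsilon_i$, we obtain

$$d\le C\sqrt R+O_p(\sqrt{\log n})R+\sqrt p\|v\|.$$

The first two terms are $o_p(1)d$, because $R\log n=o_p(1)$ and $\sqrt R\le C\kappa d/\beta$. Hence $\|v\|\ge\beta z/2$, and

$$R\ge\|v\|+k\|v\|^2/2\ge(\beta+k\beta^2)z^2/8.$$

The two bounds on $R$ force $z=0$ w.p.a.1.

Suppose next that $p\kappa^2\gg\beta+k\beta^2$. Let $\theta^*=(1-\beta)\bar y_n+\beta y_1$, which lies in $\Theta_n$ w.p.a.1. The choice $v=(\beta/(1-\beta),0,\dots,0)'$ makes the first term of (1) vanish. Thus $L_n(\theta^*)=o_p(p\kappa^2)$.

We have $\varepsilon_{1j}=-1$ for $(1/2+o_p(1))p$ coordinates. On these, $\theta_j^*=(1-\beta)(\bar y_{nj}-\beta)$, and their total penalty is $O_p(\kappa p/\sqrt n)=o_p(p\kappa^2)$. It follows that

$$\operatorname{pen}(\hat\theta)\le(1/2+o_p(1))\,p(a+1)\kappa^2/2.$$

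At least $(1/2-o_p(1))p$ coordinates of $\hat\theta$ are therefore at most $a\kappa=o(\beta)$ in absolute value, which proves the claim. □

**Proof of Theorem 5.** Treat $m_i(\theta)=(z_i',\xi_i')'u_i(\theta)$ as the original moment function, with no further noise appended. It satisfies Assumptions 1–4 with $r=\dim(z_i)+k$, $b=\sqrt r$ and $\alpha=4$. Theorem 1 and Lemmas A3 and A4 thus apply with $w_i=1$ and without the ridge term. Since $\Omega$ is block diagonal and the last $k$ rows of $G$ vanish, $V_{1n}$ is the oracle variance based on $z_i$. Put $U=(n/k)^{1/\nu}$, and use $\tau=U^{-1/2}$ in Theorem 1.

*Statement 1.* Comparison with $\theta_0$ gives $R_n(\hat\theta)=O_p(k/n+\kappa^2)$. Choose $\omega\to\infty$ so slowly that $t=\omega U$ satisfies $t(k/n+\kappa^2)\to0$. Let $v$ solve (1) at $\hat\theta$. Define $\tilde v_i=v_iu_i(\hat\theta)$ and $H_i=1+\sup_\theta|u_i(\theta)|$.

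By (A2), $\bar m_n(\theta)=G(\theta-\theta_0)+o_p(1)$ uniformly. The two terms of (1) therefore give

$$t\sum_i\frac{|\tilde v_i|}{H_i}=o_p(1),\qquad\Big\|\sum_i\tilde v_i\xi_i\Big\|=o_p(1),\qquad\|\hat\theta-\theta_0\|\le C\|\tilde v\|_1+o_p(1).\tag{A7}$$

For $x\in\mathbb R^n$, define the norm $|x|_*=\max\{\sqrt k\|x\|/\omega,\ t\sum_i|x_i|/H_i\}$. If $|x|_*\le1$, then

$$\Big|\sum_ix_iZ_i\Big|\le1+\frac\omega{\sqrt k}\Big(\sum_iZ_i^2\,1\{|Z_i|H_i>t\}\Big)^{1/2}.$$

The last sum has expectation at most $Cnt^{-\nu}=Ck\omega^{-\nu}$, so the right side has bounded expectation. Applying (F3) conditionally on the data yields

$$\sqrt k\|\tilde v\|\le\Big\|\sum_i\tilde v_i\xi_i\Big\|+O_p(1)|\tilde v|_*.$$

Because $\omega\to\infty$, (A7) implies $\sqrt k\|\tilde v\|=o_p(1)$. Only $O_p(k)$ indices have $H_i>t$, so

$$\|\tilde v\|_1\le t\sum_i|\tilde v_i|/H_i+O_p(\sqrt k)\|\tilde v\|=o_p(1).$$

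Thus $\hat\theta$ is consistent. Since $\theta_0$ is fixed and $\kappa\to0$, it follows that $\operatorname{pen}(\hat\theta)\ge\operatorname{pen}(\theta_0)$ w.p.a.1, and hence $L_n(\hat\theta)=O_p(\rho^2)$. Theorem 1 and Lemma A3 give $\|\hat\theta-\theta_0\|=O_p(\rho)$. Step 2 of the proof of Theorem 2 completes the argument.

*Statement 2.* Let $S$ index the $3k$ smallest observations. By the tail condition, $y_i\le-U/C$ for all $i\in S$ w.p.a.1. By Wendel (1962), the convex hull of $N$ independent standard normal vectors in $\mathbb R^k$ misses the origin with probability $2^{1-N}\sum_{j=0}^{k-1}\binom{N-1}{j}$. This tends to zero for $N=3k$. Hence, w.p.a.1, some probability vector $\pi$ on $S$ satisfies $\sum_{i\in S}\pi_i\xi_i=0$.

Let $\bar y$ be the sample mean, which is positive w.p.a.1. Take $v_i=\bar y\pi_i/|y_i|$ on $S$ and $v_i=0$ elsewhere. The first element of $\bar m_n(0)+\sum_iv_im_i(0)$ is then zero, and the remaining elements form $n^{-1}\sum_i\xi_iy_i$. Therefore $R_n(0)=O_p(k/n+1/U)$. Theorem 1 gives

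$$p_\kappa(\hat\theta)\le L_n(0)=O_p(1/U)=o_p(\kappa^2),$$

so $|\hat\theta|\le\kappa$ w.p.a.1. □
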